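# Bethe Free Energies and the Convergence of Sequential Message Passing beyond Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of loopy belief propagation in discrete pairwise models. The known general guarantees require, roughly, that the interaction strengths at each node sum to less than one. We show that when the nodes are updated one after another, it is enough that the *squares* of the strengths, up to a higher-order correction, sum to less than one. The undamped algorithm then converges for every graph, alphabet, local evidence, node order and initialization, even when it has several fixed points. The constant one is optimal. The proof expresses the change in the Bethe free energy during an update in terms of the approximate marginals. The same method applies to fractional message passing and to Gaussian models, where it proves, for cyclic schedules, the conjecture of Ruozzi and Tatikonda that reweighted message passing can solve every positive definite system.

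## 1. Introduction

Loopy belief propagation is a standard method for approximating marginals in graphical models. Its fixed points are the stationary points of the Bethe free energy (Yedidia, Freeman, & Weiss, 2000), and its stable fixed points are local minima (Heskes, 2003; Watanabe & Fukumizu, 2009). However, the updates need not decrease the free energy, and they need not converge.

Sufficient conditions for convergence were given by Tatikonda and Jordan (2002), Ihler, Fisher, and Willsky (2005), and Mooij and Kappen (2007). They ensure that the messages forget their initial values, and so they force the fixed point to be unique. For a $K$-regular graph with interactions of strength $J$ and arbitrary evidence, the best of them reads $(K-1)\tanh J<1$. Going further has required special structure, such as ferromagnetic interactions (Koehler, 2019) or random interactions in the limit of large size (see Bolthausen, 2014, for the related TAP iteration). Alternatively, one can change the algorithm or the free energy (Yuille, 2002; Hazan & Shashua, 2010).

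In practice, sequential updates often converge where parallel ones do not. Mooij and Kappen (2005) observed this for antiferromagnets. For interactions with random signs they located an instability at the much larger scale $J\approx 1/\sqrt K$. Yet, to our knowledge, the general guarantees for sequential updates are only those inherited from contraction (Elidan, McGraw, & Koller, 2006). This leaves open whether unmodified belief propagation converges on *every* model up to the scale $1/\sqrt K$. We show that it does, with the optimal leading constant.

Our approach comes from the work of Cseke and Heskes (2011) on Gaussian models. They wrote both the free energy and the linearized updates in terms of the moment parameters of the approximate marginals. In these coordinates the mean updates are weighted by local correlations, and the variance updates by their squares. We apply this change of coordinates along the whole trajectory, and to discrete models. Under a sequential schedule the free energy absorbs all terms of first order in the interactions, so that only the squares have to be controlled.

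Section 2 introduces the algorithm and an identity for the free energy. Section 3 proves convergence in discrete models and shows that the constant cannot be improved. Section 4 treats Gaussian models and the conjecture of Ruozzi and Tatikonda (2013). Three auxiliary lemmas are proved in the Appendix.

## 2. Message Passing in Pairwise Models

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, and let $\partial i$ be the set of neighbors of $i$. We consider

$$p(\boldsymbol x)\propto\prod_i\phi_i(x_i)\prod_{ij\in E}\psi_{ij}(x_i,x_j),$$

where each $x_i$ takes finitely many values and all potentials are positive. As in Mooij and Kappen (2007), we measure the strength of an interaction by its largest cross-ratio,

$$J_{ij}=\frac14\max_{x,x',y,y'}\log\frac{\psi_{ij}(x,y)\,\psi_{ij}(x',y')}{\psi_{ij}(x,y')\,\psi_{ij}(x',y)}.$$

The Ising potential $\exp(Jx_ix_j)$ on $\{-1,1\}^2$ has strength $|J|$.

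We write $\mathrm D[\cdot\|\cdot]$ for the Kullback–Leibler divergence and put $\|f\|=(\max f-\min f)/2$. For positive distributions $q$ and $q'$, Pinsker's inequality and Hoeffding's lemma give

$$\tfrac12\|q-q'\|_1^2\le \mathrm D[q\|q']\le\tfrac12\|\log(q'/q)\|^2. \tag{1}$$

### 2.1 The Sequential Schedule

We use the fractional algorithm of Wiegerinck and Heskes (2003), with nonzero parameters $\alpha_{ij}=\alpha_{ji}$. Ordinary belief propagation is the case $\alpha_{ij}=1$. Edge indices are dropped when they are clear from the context.

Positive messages $\mu_{i\leftarrow j}(x_i)$, considered up to scale, define the approximate marginals

$$q_i=\frac{\phi_i}{Z_i}\prod_{j\in\partial i}\mu_{i\leftarrow j},\qquad
q_{ij}=\frac{q_iq_j}{Z_{ij}}\left(\frac{\psi_{ij}}{\mu_{i\leftarrow j}\,\mu_{j\leftarrow i}}\right)^{\alpha},$$

where $Z_i$ and $Z_{ij}$ are normalization constants. A *visit* to node $i$ replaces every message into $i$ according to

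$$\mu'_{i\leftarrow j}(x_i)^\alpha\propto\sum_{x_j}\psi_{ij}(x_i,x_j)^\alpha\,q_j(x_j)\,\mu_{j\leftarrow i}(x_j)^{-\alpha}. \tag{2}$$

A *sweep* visits $1,\dots,n$ in turn, and *sequential message passing* repeats sweeps without damping. The numbering of the nodes is arbitrary. Primes denote values after a visit.

Let $q_{ij}^i$ be the marginal of $q_{ij}$ on $x_i$. Then (2) says that $(\mu'_{i\leftarrow j}/\mu_{i\leftarrow j})^\alpha\propto q^i_{ij}/q_i$. We define the *residual*

$$\rho_{ij}=\|\log(q_{ij}^i/q_i)\|=|\alpha|\,\|\log(\mu'_{i\leftarrow j}/\mu_{i\leftarrow j})\|.$$

The right-hand side of (2) depends only on the messages into $j$. Hence $\rho_{ij}$ changes only when $i$ or $j$ is visited, and a visit to $i$ sets it to zero.

The two ends of an edge are visited alternately. After the first sweep, each edge $e$ therefore has at most one nonzero residual, at the end that will be visited next. We call it the *pending residual* $\rho_e$.

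### 2.2 The Free Energy of a Set of Messages

We use the following known form of the free energy (e.g., Minka, 2005):

$$F=-\sum_i\log Z_i-\sum_{ij\in E}\alpha_{ij}^{-1}\log Z_{ij}.$$

It does not depend on the scale of the messages, and at a fixed point it equals the fractional Bethe free energy.

If each $\log\mu_{i\leftarrow j}$ is perturbed by $\xi_{ij}$, and $\xi_i=\sum_j\xi_{ij}$, differentiation gives

$$dF=\sum_i\sum_{j\in\partial i}\sum_{x_i}\bigl(q_i-q^i_{ij}\bigr)\bigl(\alpha_{ij}^{-1}\xi_i-\xi_{ij}\bigr). \tag{3}$$

The change of $F$ during a visit can also be written in terms of the approximate marginals alone.

**Property 1.** *A visit to node $i$ changes the free energy by*

$$F'-F=-\mathrm D[q_i\|q_i']+\sum_{j\in\partial i}\alpha_{ij}^{-1}\,\mathrm D[q_i\|q^i_{ij}]. \tag{4}$$

*Proof:* Scale the new messages so that $r_j=\mu'_{i\leftarrow j}/\mu_{i\leftarrow j}$ satisfies $r_j^\alpha=q^i_{ij}/q_i$. Before the visit,

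$$\sum_{x_j}q_j\left(\frac{\psi_{ij}}{\mu_{i\leftarrow j}\mu_{j\leftarrow i}}\right)^\alpha=Z_{ij}\,r_j(x_i)^\alpha.$$

After the visit this sum is the constant $Z_{ij}$, so $Z'_{ij}=Z_{ij}$. Thus $Z_i$ is the only normalization constant that changes, and $F'-F=-\log(Z_i'/Z_i)$.

Since $q_i'=q_i(Z_i/Z_i')\prod_jr_j$, we have

$$\mathrm D[q_i\|q_i']=\log(Z_i'/Z_i)-\sum_j\mathrm E_{q_i}\log r_j.$$

Finally, $-\mathrm E_{q_i}\log r_j=\alpha_{ij}^{-1}\mathrm D[q_i\|q^i_{ij}]$. □

## 3. Convergence in Discrete Models

In this section we show that the positive terms in (4) are paid for by the negative terms of earlier visits. Define

$$\gamma(J)=\tfrac14e^{2J}\bigl(e^{4J}-1\bigr)=J+O(J^2).$$

For edges with $\alpha_{ij}>0$ put $\theta_{ij}=\tanh(\alpha_{ij}J_{ij})$ and $\gamma_{ij}=\gamma(\alpha_{ij}J_{ij})$. Our condition concerns the quantity

$$s=\max_i\sum_{j\in\partial i:\ \alpha_{ij}>0}\frac{\gamma_{ij}^2}{\alpha_{ij}}. \tag{5}$$

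For ordinary belief propagation, $s=\max_i\sum_j\gamma(J_{ij})^2$.

### 3.1 A Lyapunov Function

Consider a visit to node $i$ after the first sweep, and let $\Delta=\|q_i'-q_i\|_1$. It matters that $\Delta$ measures the change in the probabilities, rather than in their logarithms, because this is what the first term of (4) controls.

**Lemma 1.** *For every edge $e=ij$ with $\alpha>0$,*

$$\rho_e^2+\frac{\rho_e'^2-\rho_e^2}{1-\theta}\le\gamma_{ij}^2\Delta^2. \tag{6}$$

*Proof:* Before the visit we have $\rho_{ji}=0$, that is,

$$\mu_{j\leftarrow i}^\alpha\propto\sum_{x_i}\psi_{ij}^\alpha\,q_i\,\mu_{i\leftarrow j}^{-\alpha}.$$

Hence $\rho_e'$ is the change in the logarithm of the right-hand side, measured by $\|\cdot\|$.

First replace $\mu_{i\leftarrow j}$ by $\mu'_{i\leftarrow j}$. By the theorem of Birkhoff (1957), a positive matrix with cross-ratios at most $e^{4J}$ contracts the distance $\|\log(f/g)\|$ by the factor $\tanh J$. This step therefore contributes at most $\theta\rho_e$.

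Next replace $q_i$ by $q_i'$. By (2), $(\mu'_{i\leftarrow j})^\alpha$ is a positive combination of the columns of $\psi_{ij}^\alpha$. By Lemma A1, this step contributes at most $(1-\theta)\gamma_{ij}\Delta$.

Thus $\rho_e'\le\theta\rho_e+(1-\theta)\gamma_{ij}\Delta$. Convexity gives $\rho_e'^2\le\theta\rho_e^2+(1-\theta)\gamma_{ij}^2\Delta^2$, which is (6). □

We now correct the free energy by the pending residuals:

$$W=F+\sum_{e:\ \alpha_e>0}\frac{\rho_e^2}{2\alpha_e(1-\theta_e)}.$$

Combining (1), (4) and (6) yields the following property.

**Property 2.** *After the first sweep, every visit to a node $i$ satisfies*

$$W'-W\le-\frac{1-s}{2}\Delta^2-\sum_{j\in\partial i:\ \alpha_{ij}<0}|\alpha_{ij}|^{-1}\mathrm D[q_i\|q^i_{ij}]. \tag{7}$$

Let $a_t^2$ be the sum of $\rho_{ij}^2$ over all messages, each residual being taken just before the visit to $i$ in sweep $t$.

**Theorem 1.** *If $s<1$, the following statements hold for every node order and all positive initial messages.*

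*(1) Sequential message passing converges to a fixed point.*

*(2) For ordinary belief propagation,*

$$\sum_{t\ge2}a_t^2\le\frac{84}{1-s}\sum_{e\in E}J_e.$$

*Proof:* *Statement (1):* Let $\boldsymbol z_t$ be the vector of log-messages after sweep $t\ge1$, each normalized to sum to zero. Let $F_t$ and $W_t$ be the corresponding values of $F$ and $W$. Below, $C$ denotes constants independent of $t$.

By (2), all states after the first sweep lie in a compact set. On this set $F$ is bounded and all approximate marginals are bounded away from zero. Thus $\rho_{ij}$ and $\|q_i-q_{ij}^i\|_1$ are comparable.

Every residual pending after sweep $t$ is one of the terms in $a_{t+1}$. Using (3), we obtain

$$|\boldsymbol z_{t+1}-\boldsymbol z_t|\le Ca_{t+1},\qquad|\nabla F(\boldsymbol z_t)|\le Ca_{t+1},\qquad0\le W_t-F_t\le Ca_{t+1}^2. \tag{8}$$

By (7), $W_t$ decreases to a finite limit $W_\infty$. Sum (7) over all visits after sweep $t$. This bounds the sum of the $\Delta^2$, and the sum of the squared residuals on edges with $\alpha<0$, by $C(W_t-W_\infty)$. On the remaining edges we sum (6), whose fraction telescopes. Together,

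$$T_t:=\sum_{u>t}a_u^2\le C(W_t-W_\infty)+Ca_{t+1}^2. \tag{9}$$

In particular, $a_t\to0$ and $F_t\to W_\infty$.

To obtain a single limit point we use the Łojasiewicz inequality, in the manner of Absil, Mahony, and Andrews (2005). It states that near any point $\boldsymbol z^*$, a real analytic function satisfies $|F-F(\boldsymbol z^*)|^\kappa\le C|\nabla F|$ for some $\kappa\in[1/2,1)$.

The limit points of $(\boldsymbol z_t)$ form a compact set on which $F=W_\infty$. Covering it by finitely many such neighborhoods gives one exponent $\kappa$ with $|F_t-W_\infty|^\kappa\le Ca_{t+1}$ for all large $t$. By (8) and (9), $T_t^\kappa\le Ca_{t+1}$.

If $T_t=0$, the iteration has stopped. Otherwise,

$$a_{t+1}=\frac{T_t-T_{t+1}}{a_{t+1}}\le C\,\frac{T_t-T_{t+1}}{T_t^\kappa}\le\frac{C}{1-\kappa}\bigl(T_t^{1-\kappa}-T_{t+1}^{1-\kappa}\bigr).$$

Hence $\sum_ta_t<\infty$, and $\boldsymbol z_t$ converges by (8). All residuals vanish at the limit.

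*Statement (2):* Moving a single-variable factor from $\psi_{ij}$ to $\phi_i$, and dividing $\mu_{i\leftarrow j}$ by it, changes neither the marginals nor the residuals. We may therefore assume that one row and one column of each $\psi_e$ equal one, so that $|\log\psi_e|\le4J_e$.

Scale each message to be a convex combination of columns of its potential. Then $|\log\mu_{i\leftarrow j}|\le4J_{ij}$, and consequently

$$\Bigl|\log Z_i-\log\sum_{x_i}\phi_i\Bigr|\le4\sum_jJ_{ij},\qquad|\log Z_e|\le12J_e.$$

With $\Sigma=\sum_eJ_e$, the free energy thus stays in an interval of length $40\Sigma$.

Two positive combinations of columns are at distance at most $2J_e$, so $\rho_e\le2J_e$. Since $J_e/(1-\theta_e)\le\gamma_e<1$, we get $\rho_e^2/(1-\theta_e)\le4J_e$. Therefore $W_1-W_\infty\le42\Sigma$, and (7) gives $\sum\Delta^2\le84\Sigma/(1-s)$. Summing (6),

$$\sum_{t\ge2}a_t^2\le s\sum\Delta^2+4\Sigma\le\frac{84\Sigma}{1-s}.\qquad\square$$

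By statement (2), all residuals are at most $\epsilon$ after some sweep among the first $O(1+\Sigma/((1-s)\epsilon^2))$. This bound does not depend on the alphabets or on the evidence.

If all $\alpha_{ij}$ are negative, then $s=0$ and convergence is unconditional. Negative parameters have previously been used to bound the partition function from below (Minka, 2005; Liu & Ihler, 2010).

For the parallel schedule we obtain an analogue of the period-two theorem for threshold networks (Goles & Olivos, 1980).

**Property 3.** *If $s<1$, the even and the odd iterates of parallel message passing both converge.*

*Proof:* The bipartite double cover of the model has the same $s$. Order its nodes so that one layer precedes the other. Each half-sweep is then one parallel update of the original model, and Theorem 1 applies. □

**Example** On a $K$-regular graph with equal strengths, the condition for belief propagation is $K\gamma(J)^2<1$. At the contraction threshold $\tanh J=1/(K-1)$ we have $\gamma(J)=K(K-1)/(K-2)^3$. Our range is therefore larger for every $K\ge7$, and the ratio of the two ranges grows like $\sqrt K$. For $K=100$ the thresholds are approximately $0.074$ and $0.010$. The new range includes ferromagnets with several fixed points.

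In the Sherrington–Kirkpatrick model, with couplings $\beta g_{ij}/\sqrt n$ and standard normal $g_{ij}$, we have $s\to\beta^2$ in probability. For $\beta<1$, with probability tending to one, sequential belief propagation therefore converges simultaneously for all fields, orders and initializations. □

### 3.2 Optimality of the Constant

We need the determinant identity of Watanabe and Fukumizu (2009), which also underlies the stability analysis of Cseke and Heskes (2011). Given weights $w_{ij}$ on the directed edges, let $\boldsymbol M(\boldsymbol w)$ be the matrix of the map $y_{ij}\mapsto w_{ij}\sum_{k\in\partial j\setminus i}y_{jk}$. Then

$$\det(\boldsymbol I-\boldsymbol M(\boldsymbol w))=\det(\boldsymbol I+\boldsymbol A)\prod_{ij\in E}(1-w_{ij}w_{ji}), \tag{10}$$

where $\boldsymbol A$ is the $n\times n$ matrix with

$$A_{ii}=\sum_{j\in\partial i}\frac{w_{ij}w_{ji}}{1-w_{ij}w_{ji}},\qquad A_{ij}=-\frac{w_{ij}}{1-w_{ij}w_{ji}}.$$

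**Theorem 2.** *For every $s_0>1$ there is an Ising model with $\max_i\sum_j\gamma(J_{ij})^2<s_0$ on which, for every node order, sequential belief propagation fails to converge from Lebesgue-almost every initialization.*

*Proof:* Fix $1<\beta<\min(\sqrt{s_0},4/3)$. Let $N$ be a large power of two, let $\boldsymbol H$ be an $N\times N$ Hadamard matrix, and put $\theta=\tanh J=\beta/\sqrt N$. On the complete bipartite graph $K_{N,N}$ take

$$\phi_i=1,\qquad\psi_{ij}=\exp(JH_{ij}x_ix_j).$$

For large $N$ we have $N\gamma(J)^2<s_0$ and $(N-1)\theta^2>1$.

Let $\boldsymbol\Theta$ be the symmetric $2N\times2N$ matrix with off-diagonal blocks $\theta\boldsymbol H$ and $\theta\boldsymbol H^T$. Its operator norm is $\beta$. With $\mu_{i\leftarrow j}\propto e^{\eta_{ij}x_i}$, the update becomes

$$\eta_{ij}'=\operatorname{artanh}\Bigl(\Theta_{ij}\tanh\sum_{k\in\partial j\setminus i}\eta_{jk}\Bigr). \tag{11}$$

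By Lemma A2, its only fixed point is $\boldsymbol0$. Every convergent trajectory must therefore converge to $\boldsymbol 0$.

Number the nodes in any order. Let $S$ be the sweep map and $\boldsymbol S_0$ its derivative at $\boldsymbol0$. The linearized sweep has the form $\boldsymbol y'=\boldsymbol L\boldsymbol y'+\boldsymbol U\boldsymbol y$ with $\boldsymbol L$ strictly triangular. Hence

$$\det(\boldsymbol I-u\boldsymbol S_0)=\det(\boldsymbol I-\boldsymbol L-u\boldsymbol U).$$

Here $\boldsymbol L+u\boldsymbol U=\boldsymbol M(\boldsymbol w)$, with $w_{ij}=\Theta_{ij}$ for $j<i$ and $w_{ij}=u\Theta_{ij}$ for $j>i$. Let $\boldsymbol\Theta_-$ and $\boldsymbol\Theta_+$ be the strictly lower and upper triangular parts of $\boldsymbol\Theta$. By (10),

$$\det(\boldsymbol I-u\boldsymbol S_0)=(1-u\theta^2)^{|E|-n}\det\bigl((1+(N-1)\theta^2u)\boldsymbol I-\boldsymbol\Theta_--u\boldsymbol\Theta_+\bigr).$$

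The last factor is a polynomial of degree $n$, with constant term one and leading coefficient $((N-1)\theta^2)^n>1$. Thus $\boldsymbol S_0$ has exactly $|E|$ nonzero eigenvalues, counted with multiplicity, and at least one has modulus greater than one. This step parallels Kahan's determinant bound for successive over-relaxation (see Varga, 2000).

The image of $S$ lies in the set $\mathcal S$ where $\rho_{ij}=0$ for all adjacent $j<i$. Solving these equations in increasing order of $i$ shows that $\mathcal S$ is the graph of an analytic function of the other $|E|$ messages. By the eigenvalue count, both $S:\mathbb R^{2|E|}\to\mathcal S$ and $S|_{\mathcal S}$ have rank $|E|$ at $\boldsymbol0$. By analyticity they have this rank almost everywhere, so their preimages of null sets are null.

Now apply the center-stable manifold theorem to $S|_{\mathcal S}$ (Shub, 1987, Theorem III.7). For a local diffeomorphism with an expanding eigenvalue at a fixed point, it says that the orbits staying near that point lie in a submanifold of positive codimension. Every orbit converging to $\boldsymbol0$ eventually enters this null set. The initializations of such orbits therefore lie in a countable union of null sets. □

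## 4. Sequential Message Passing in Gaussian Models

We now take $p(\boldsymbol x)\propto\exp(\boldsymbol h^T\boldsymbol x-\boldsymbol x^T\boldsymbol Q\boldsymbol x/2)$ with $\boldsymbol Q$ positive definite. After rescaling the variables, $\boldsymbol Q=\boldsymbol I+\boldsymbol R$, where $\boldsymbol R$ has zero diagonal. The edges are the pairs with $R_{ij}\neq0$.

The standard convergence condition is that $|\boldsymbol R|$ has spectral radius less than one (Malioutov, Johnson, & Willsky, 2006). Outside this class, the parallel mean iteration can diverge for every amount of damping, even when the variances converge (Watanabe, 2026).

Ruozzi and Tatikonda (2013) studied a reweighted min-sum algorithm. For quadratic objectives it is the fractional algorithm, with weights $1/\alpha_{ij}$. They proved that suitable weights make the variances converge. They conjectured that sufficiently large, or sufficiently negative, weights also make the means converge for every positive definite matrix.

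### 4.1 The Updates in Moment Parameters

Take $\phi_i=\exp(h_ix_i-x_i^2/2)$ and $\psi_{ij}=\exp(-R_{ij}x_ix_j)$. Write $\log\mu_{i\leftarrow j}=\eta_{ij}x_i-\lambda_{ij}x_i^2/2$, and put

$$P_i=1+\sum_k\lambda_{ik},\qquad P_{i\setminus j}=P_i-\alpha\lambda_{ij}.$$

The update (2), with an integral in place of the sum, reads

$$\lambda_{ij}'=-\frac{\alpha R_{ij}^2}{P_{j\setminus i}},\qquad
\eta_{ij}'=-\frac{R_{ij}}{P_{j\setminus i}}\Bigl(h_j+\sum_k\eta_{jk}-\alpha\eta_{ji}\Bigr). \tag{12}$$

Consider a fixed point of the first equation at which all $P_i$ and $P_{i\setminus j}$ are positive. Following Cseke and Heskes (2011), we describe it by its variances and local correlations,

$$v_i=1/P_i,\qquad c_{ij}=-\alpha R_{ij}/\sqrt{P_{i\setminus j}P_{j\setminus i}}.$$

From (12) we get $P_i=P_{i\setminus j}(1-c_{ij}^2)$, so $|c_{ij}|<1$. It also follows that the matrix $B_{ij}=\sqrt{v_i}\,Q_{ij}\sqrt{v_j}$ has entries

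$$B_{ii}=1+\sum_{j\in\partial i}\frac{c_{ij}^2}{\alpha_{ij}(1-c_{ij}^2)},\qquad B_{ij}=-\frac{c_{ij}}{\alpha_{ij}(1-c_{ij}^2)}. \tag{13}$$

With $y_{ij}=\alpha\sqrt{v_i}\,\eta_{ij}$, the homogeneous part of the second equation in (12) becomes

$$y_{ij}'=c_{ij}(m_j-y_{ji}),\qquad m_j=\sum_{k\in\partial j}y_{jk}/\alpha_{jk}. \tag{14}$$

The next lemma is a counterpart of the Ostrowski–Reich theorem for successive over-relaxation (see Varga, 2000).

**Lemma 2.** *Let $c_{ij}=c_{ji}\in(-1,1)$. Suppose that the matrix (13) is positive definite and that*

$$s_c:=\max_i\sum_{j\in\partial i:\ \alpha_{ij}>0}\frac{c_{ij}^2}{\alpha_{ij}(1-|c_{ij}|)^2}<1.$$

*Then a sweep of (14) has spectral radius less than one.*

*Proof:* Put $\delta_{ij}=y_{ij}-(cm_j-c^2m_i)/(1-c^2)$. Direct substitution gives

$$(\boldsymbol B\boldsymbol m)_i=\sum_j\delta_{ij}/\alpha_{ij},\qquad c(m_j-y_{ji})-y_{ij}=-(\delta_{ij}+c\delta_{ji}). \tag{15}$$

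The second expression is the signed residual of $y_{ij}$. Let $r_e$ be the pending signed residual on edge $e$.

Consider a visit to $i$ after the first sweep, and let $\Delta=m_i'-m_i$. For each edge $e=ij$, equation (14) gives

$$r_e'=c(\Delta-r_e). \tag{16}$$

After the visit, the residual at $i$ is zero and the one at $j$ is $r_e'$. By (15), $\delta_{ij}'=cr_e'/(1-c^2)$. The energy $\mathcal E=\boldsymbol m^T\boldsymbol B\boldsymbol m/2$ therefore changes by

$$\mathcal E'-\mathcal E=\Delta(\boldsymbol B\boldsymbol m')_i-\tfrac12B_{ii}\Delta^2=-\tfrac12\Delta^2+\sum_{e\ni i}\frac{r_e'^2-c^2r_e^2}{2\alpha(1-c^2)}.$$

Set $F=\mathcal E-\sum_er_e^2/(2\alpha(1-c^2))$. Then

$$F'-F=-\tfrac12\Delta^2+\sum_{e\ni i}\frac{r_e^2}{2\alpha},$$

which is the Gaussian form of (4).

By (16) and convexity, $r_e'^2\le|c|r_e^2+c^2\Delta^2/(1-|c|)$. Hence the function

$$W=F+\sum_{e:\ \alpha>0}\frac{r_e^2}{2\alpha(1-|c|)}$$

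decreases by at least $(1-s_c)\Delta^2/2$ at every visit. Every $r_e^2$ has a nonnegative coefficient in $W-\mathcal E$, so $W\ge0$.

It follows that $\Delta\to0$. Then (16) gives $r_e\to0$, and (15) gives $\boldsymbol\delta\to\boldsymbol0$ and $\boldsymbol B\boldsymbol m\to\boldsymbol0$. Thus $\boldsymbol y\to\boldsymbol0$ from every initial value. □

### 4.2 Convergence for Positive Definite Matrices

**Theorem 3.** *Let $\boldsymbol Q=\boldsymbol I+\boldsymbol R$ be positive definite, and suppose that one of the following holds.*

*(1) All $\alpha_{ij}$ are negative.*

*(2) All $\alpha_{ij}$ lie in $(0,1]$, the quantity $\sigma=\max_i\sum_j\alpha_{ij}R_{ij}^2$ is less than $1/4$, and*

$$\max_{ij}\alpha_{ij}|R_{ij}|<\tau(1+\tau)/2,\qquad\text{where }\tau=\sqrt{1-4\sigma}.$$

*Then sequential message passing, started from $\boldsymbol\lambda=\boldsymbol0$ and any $\boldsymbol\eta$, converges for every node order, and its means tend to $\boldsymbol Q^{-1}\boldsymbol h$. The last inequality in (2) holds automatically if $\sigma\le1/6$.*

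*Proof:* By Lemma A3, $\boldsymbol\lambda$ converges to a fixed point with positive $P_i$ and $P_{i\setminus j}$. The corresponding matrix $\boldsymbol B$ is positive definite. In case (1) we have $s_c=0$.

In case (2), put $\bar v=2/(1+\tau)$ and $\bar c=\max|c_{ij}|$. Lemma A3 gives

$$v_i\le\bar v,\qquad\bar c\le\bar v\max\alpha_{ij}|R_{ij}|<\tau.$$

Since $B_{ii}=v_i$, equation (13) yields

$$s_c\le(\bar v-1)\frac{1+\bar c}{1-\bar c}=\frac{1-\tau}{1+\tau}\cdot\frac{1+\bar c}{1-\bar c}<1.$$

In both cases, the sweeps act on $\boldsymbol\eta$ by affine maps whose coefficients converge. By Lemma 2, the limiting map is a contraction in some norm. All sufficiently late maps are then uniform contractions in that norm, and $\boldsymbol\eta$ converges to the fixed point of the limiting map.

For general $\boldsymbol h$, the definition of $m_i$ in (14) gains the term $\sqrt{v_i}h_i$, and so does the right-hand side of the first identity in (15). At the fixed point $\boldsymbol\delta=\boldsymbol0$, so $(\boldsymbol B\boldsymbol m)_i=\sqrt{v_i}h_i$. The means $\sqrt{v_i}m_i$ therefore solve $\boldsymbol Q\boldsymbol x=\boldsymbol h$.

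Finally, if $\sigma\le1/6$, then $\alpha_{ij}|R_{ij}|\le\sqrt\sigma<0.41$, whereas $\tau(1+\tau)/2>0.45$. □

This proves the conjecture of Ruozzi and Tatikonda for their asynchronous algorithm with any cyclic order. Every choice of negative weights works. So does every uniform weight

$$1/\alpha\ge\max\Bigl(1,\ 6\max_i\sum_jR_{ij}^2\Bigr),$$

however badly $\boldsymbol Q$ is conditioned. In particular, ordinary Gaussian belief propagation converges under the sequential schedule whenever $\boldsymbol Q$ is positive definite and $\sum_jR_{ij}^2\le1/6$ for all $i$.

## 5. Conclusions

Under a sequential schedule, the Bethe free energy becomes a Lyapunov function once it is corrected by the pending residuals. This requires a bound only on the squares of the interaction strengths. On graphs of degree $K$, the guaranteed range of belief propagation grows from $J\approx1/K$ to $J\approx1/\sqrt K$, and Theorem 2 shows that the leading constant is optimal.

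The results have limits. For small degrees, or a few strong interactions, contraction conditions can hold when ours does not. Theorem 1 guarantees convergence to a fixed point, but says nothing about the accuracy of its marginals. Our proofs also use pairwise potentials and the alternation of visits along each edge. Factors of higher order and adaptive schedules remain to be studied.

## Appendix A. Auxiliary Lemmas and Proofs

**Lemma A1.** *Let $\Psi(x,y)>0$ have cross-ratios at most $e^{4J}$, and let $u$ be a positive combination of the columns $\Psi(\cdot,y)$. For a distribution $q$ put $g_q(y)=\sum_x\Psi(x,y)q(x)/u(x)$. Then*

$$\|\log(g_{q'}/g_q)\|\le\tfrac12e^{2J}(e^{2J}-1)\|q'-q\|_1=(1-\tanh J)\,\gamma(J)\,\|q'-q\|_1.$$

*Proof:* Fix $y$ and $y'$, and let $q_t=(1-t)q+tq'$. Let $a$ and $b$ be the multiples of $\Psi(\cdot,y)/u$ and $\Psi(\cdot,y')/u$ that have mean one under $q_t$. Then

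$$\Bigl|\frac{d}{dt}\log\frac{g_{q_t}(y)}{g_{q_t}(y')}\Bigr|=\Bigl|\sum_x(q'-q)(a-b)\Bigr|\le\|q'-q\|_1\,\|a-b\|.$$

Summing the cross-ratio bound with the coefficients of $u$ gives $a(x)\le e^{4J}a(x')$ for all $x,x'$. Hence $a\le e^{4J}$, and likewise $b\le e^{4J}$.

The function $\log(a/b)$ takes values in an interval $[-\omega',\omega]$ with $\omega,\omega'\ge0$ and $\omega+\omega'\le4J$. Therefore

$$a-b\le e^{4J}(1-e^{-\omega}),\qquad b-a\le e^{4J}(1-e^{-\omega'}).$$

By concavity, $\|a-b\|\le e^{4J}(1-e^{-2J})$. Integrate over $t$, maximize over $y$ and $y'$, and divide by two. □

**Lemma A2.** *For fixed $1<\beta<4/3$ and large $N$, the only fixed point of (11) is $\boldsymbol0$.*

*Proof:* At a fixed point let $b_i=\sum_j\eta_{ij}$, $m_i=\tanh b_i$ and $\omega_{ij}=|m_i|+|m_j|$. For small $\theta$, equation (11) gives $|\eta_{ij}|\le2\theta(|m_j|+|\eta_{ji}|)$. Together with the same bound for $\eta_{ji}$, this implies $\eta_{ij}=O(\theta\omega_{ij})$. It thus suffices to show that $\boldsymbol m=\boldsymbol0$.

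Taylor expansion of (11) gives, with absolute implied constants,

$$\begin{aligned}\eta_{ij}&=\Theta_{ij}m_j-\Theta_{ij}(1-m_j^2)\eta_{ji}+O(\theta^3\omega_{ij})\\&=\Theta_{ij}m_j-\theta^2(1-m_j^2)m_i+O(\theta^3\omega_{ij}).\end{aligned}$$

Let $a_1$ and $a_2$ be the averages of $m_i^2$ over the two sides of the graph, and let $a=(a_1+a_2)/2$. Multiply the expansion by $m_i$ and sum over all directed edges. Since $a_1(1-a_2)+a_2(1-a_1)\ge2a(1-a)$, we obtain

$$\sum_im_ib_i\le\bigl(\beta-\beta^2(1-a)+O(N^{-1/2})\bigr)\sum_im_i^2.$$

On the other hand, $m\operatorname{artanh}m\ge m^2+m^4/3$. By Jensen's inequality, the left-hand side is at least $(1+a/3)\sum_im_i^2$. If $\boldsymbol m\ne\boldsymbol0$, then

$$\beta+O(N^{-1/2})\ge1+a/3+(1-a)\ge4/3,$$

which is false for large $N$. □

The convergence statements in the last lemma are essentially those of Ruozzi and Tatikonda (2013). We include a proof because we need the explicit bounds.

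**Lemma A3.** *In both cases of Theorem 3, $\boldsymbol\lambda$ converges. Throughout the iteration, all $P_i$ and $P_{i\setminus j}$ are at least $1$ in case (1), and at least $1/\bar v=(1+\tau)/2$ in case (2).*

*Proof:* In case (1), the updates preserve $0\le\lambda_{ij}\le|\alpha|R_{ij}^2$, so $1\le P_i\le P_{i\setminus j}\le C$ for some constant $C$. After one sweep all $\lambda_{ij}$ are positive. In the coordinates $\log\lambda_{ij}$, the gradient of each update has $\ell^1$ norm $1-1/P_{j\setminus i}\le1-1/C$. The update map is therefore a contraction in the maximum norm on the closed convex set $\{\log\lambda_{ij}\le\log(|\alpha|R_{ij}^2)\}$. Every sweep reduces the distance to its fixed point by at least the same factor.

In case (2), put $\ell_{ij}=-\lambda_{ij}$. The update is

$$\ell_{ij}'=\frac{\alpha R_{ij}^2}{1-\sum_{k\in\partial j\setminus i}\ell_{jk}-(1-\alpha)\ell_{ji}}.$$

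Since $1-\sigma\bar v=1/\bar v$, it preserves the box $0\le\ell_{ij}\le\alpha R_{ij}^2\bar v$, on which $P_{i\setminus j}\ge P_i\ge1/\bar v$. On this box it is nondecreasing in every coordinate. The iterates starting from zero therefore increase to a fixed point. □
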